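\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\sR}{\mathscr R}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\h}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
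\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Infinite Horizon Conditional McKean--Vlasov FBSDEs with Regime Switching under Domination-Monotonicity:\\ A Proof by One Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the well-posedness theorem of Wei and Xu for infinite horizon, fully coupled forward-backward stochastic differential equations (FBSDEs) of conditional McKean--Vlasov type with Markovian switching. The coefficients are Lipschitz, the forward equation is dissipative, and a domination-monotonicity condition holds with domination imposed on the forward coefficients. The exponential weight is close to the one in the monotonicity condition, and lies in the range allowed by the forward equation and the data. We write the system as two equations in a Hilbert space and show that fixed linear combinations of them form a strongly monotone map. A single contraction then gives the solution. The proof uses neither the method of continuation nor any theory of nonlinear forward or backward equations. It also shows that two of the original hypotheses, the dissipativity of the backward driver and the associated lower bound on the weight, can be omitted.
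\end{abstract}

\noindent\textbf{Keywords:} infinite horizon FBSDEs, Markovian switching, conditional McKean--Vlasov, common noise, domination-monotonicity, strongly monotone operator

\medskip
\noindent\textbf{AMS Mathematics Subject Classification.} 60H10, 47H05, 93E20, 49N10

\section{Introduction}

This paper concerns infinite horizon coupled FBSDEs whose coefficients depend on a finite Markov chain and on the law of the solution given the common noise. Such equations are the Hamiltonian systems of mean field control and game problems in a randomly switching environment; see \cite{CD} for the probabilistic theory of mean field problems with common noise. Wei and Xu \cite[Theorem 4.4]{WX} proved that they are well posed in exponentially weighted $L^2$ spaces, under Lipschitz, dissipativity and domination-monotonicity conditions. Their results on linear quadratic (LQ) problems rest on that theorem. Our purpose is to prove it in a simpler way.

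The usual tool for monotone FBSDEs is the method of continuation of Hu and Peng \cite{HP}, Yong \cite{Yong} and Peng and Wu \cite{PW}, which Peng and Shi \cite{PS} carried over to the infinite horizon. Domination-monotonicity conditions were developed by Wei and Yu \cite{WY} and Yu \cite{Yu}, and for mean field equations by Tian and Yu \cite{TY} and Hua and Luo \cite{HL}. The proof in \cite{WX} belongs to this line. It first treats the nonlinear forward equation, and then the nonlinear backward equation by truncating the horizon. It next derives an a priori estimate along a homotopy of coupled systems, and finally moves along the homotopy by repeated contractions. We know of no shorter proof of the theorem.

Hilbert space formulations of FBSDEs have appeared recently. Meynard \cite{Mey} describes the solutions of finite horizon mean field FBSDEs with additive noise as zeros of monotone operators, and obtains numerical schemes from this description. Keyworth \cite{Key} turns a finite horizon system with an absolutely continuous forward component into a fixed point problem by duality, and proves existence by continuation. We share their starting point: the forward process is parametrized by its increments, and the linear backward equation is the adjoint of this parametrization.

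In the setting of \cite{WX} the diffusion depends on all the unknowns, and the monotonicity may be degenerate in both the forward and the backward variables. We keep both variables as unknowns and obtain two equations $F=0$ and $G=0$. The pair $(G,F)$ is monotone when the weight is the one in the monotonicity condition, and $F$ is strongly monotone in the forward variable. The main observation, Lemma \ref{lem:H}, is that domination then makes
\[
(G+aF,\ F-\varepsilon G)
\]
strongly monotone in both variables, for suitable constants $a,\varepsilon>0$. Zarantonello's contraction \cite{Zar} applies to this map. Mixing the equations of a saddle point system in order to gain coercivity is a known device. It underlies augmented Lagrangians, $T$-coercivity (see \cite{Jam}) and the transformed primal-dual flow of Chen and Wei \cite{CW}, and Yong's bridges \cite{Yong} are related to it. Here the coercivity in the backward variable comes from applying the monotonicity inequality a second time, at a shifted point.

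The only stochastic equations that we solve are two linear ones with constant scalar coefficients. Moreover, the shift replaces the energy estimate for the nonlinear backward equation. Hence the backward dissipativity assumed in \cite{WX} (see \cite{HL} for a similar assumption) is not needed. Neither is the lower bound on the weight in \cite{WX}, which grows with the Lipschitz constants of the driver.

Section 2 fixes the notation, and Section 3 solves the two linear equations. Section 4 states and proves the main theorem, which contains that of \cite{WX}. Section 5 applies it to the LQ Hamiltonian systems.

\section{Preliminaries}

We use the setting of \cite{WX}. The space $(\Omega,\cF,\mathbb P)$ is the completed product of $(\Omega^0,\cF^0,\mathbb P^0)$ and $(\Omega^1,\cF^1,\mathbb P^1)$. The first factor carries a $d_0$-dimensional Brownian motion $W^0$ and an independent Markov chain $\alpha$, with finite state space $\mathbf M$ and generator $(a_{ij})$. The second carries a $d$-dimensional Brownian motion $W$. Let $\F^0$ and $\F=\{\cF_s\}$ be the augmented filtrations of $(W^0,\alpha)$ and $(W,W^0,\alpha)$, and put $\bW:=(W,W^0)$. We fix $t\ge0$ and $\iota\in\mathbf M$, with $\alpha_t=\iota$. All processes are considered on $[t,\infty)$.

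For $i\ne j$, let $M_{ij}$ be the number of jumps of $\alpha$ from $i$ to $j$, compensated by the integral of $a_{ij}\mathbf 1_{\{\alpha_{s-}=i\}}$. For a predictable family $K=(K_{ij})$ we write
\[
K\bullet\dd M:=\sum_{i\ne j}K_{ij}\,\dd M_{ij},\qquad
|K|^2\bullet\dd[M]:=\sum_{i\ne j}|K_{ij}|^2\,\dd[M_{ij}].
\]

For $\kappa\in\R$, an $\cF_t$-measurable variable $\xi$, a progressive process $U$ and a predictable family $K$, set
\[
\|\xi\|^2:=\e^{\kappa t}\E|\xi|^2,\qquad
\|U\|^2:=\E\int_t^\infty\e^{\kappa s}|U_s|^2\dd s,\qquad
\|K\|^2:=\E\int_t^\infty\e^{\kappa s}|K_s|^2\bullet\dd[M]_s .
\]
The corresponding Hilbert spaces are $L^2_{\cF_t}$, $L^{2,\kappa}_\F$ and $\mathcal M^{2,\kappa}_\F$. Their inner products are written $\ip\cdot\cdot$; under an expectation this symbol is the Euclidean product. We put $\sR:=\R^n\times\R^{n\times(d+d_0)}$ and
\[
H:=L^2_{\cF_t}(\R^n)\times L^{2,\kappa}_\F(\R^n)\times L^{2,\kappa}_\F(\R^{n\times(d+d_0)}),\qquad
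\cL^{2,\kappa}_\F:=L^{2,\kappa}_\F(\R^n)\times L^{2,\kappa}_\F(\sR)\times\mathcal M^{2,\kappa}_\F(\R^n).
\]
A hat denotes the difference between an unbarred and a barred quantity, as in $\h X=X-\bar X$.

Let $\E^1$ be the expectation over $\omega^1$. The law $\cL^1_\xi(\omega^0)$ of $\xi(\omega^0,\cdot)$ is the conditional law of $\xi$ given $\cF^0$ \cite[Lemma 2.4]{CD}. The Wasserstein distance $\mathbf w_2$ on the space $\mathscr P_2$ of laws with finite second moment satisfies
\begin{equation}\label{w2}
\mathbf w_2(\cL^1_\xi,\cL^1_{\bar\xi})^2\le\E^1|\xi-\bar\xi|^2 .
\end{equation}
For $U\in L^{2,\kappa}_\F$, the flow $s\mapsto\cL^1_{U_s}$ has a progressive version. This follows from Fubini's theorem for adapted step processes, and from \eqref{w2} and density in general.

Two standard facts will be used. The first is the \emph{martingale representation theorem} for a Brownian motion and an independent finite Markov chain (see \cite{Ell,DH}). It says that every square integrable $\F$-martingale has a c\`adl\`ag version with differential $\bZ\,\dd\bW+K\bullet\dd M$, where $\bZ$ and $K$ are predictable and square integrable on bounded intervals.

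The second is \emph{It\^o's product rule}. Suppose that $\dd U=\dot U\dd s+\bZ^U\dd\bW+K^U\bullet\dd M$, where $U_t$ is square integrable and the integrands are square integrable on bounded intervals, and that $V$ is of the same form. Then
\begin{equation}\label{ito}
\begin{aligned}
\E\ip{U_T}{V_T}-\E\ip{U_t}{V_t}
={}&\E\int_t^T\big(\ip{\dot U}{V}+\ip{U}{\dot V}+\ip{\bZ^U}{\bZ^V}\big)\dd s\\
&+\E\int_t^T\ip{K^U}{K^V}\bullet\dd[M].
\end{aligned}
\end{equation}
If $U,V\in L^{2,0}_\F$, then $\E\ip{U_T}{V_T}$ is integrable in $T$, so it tends to zero along some sequence $T_k\to\infty$.

\section{Infinite horizon linear FBSDEs with Markovian switching---decoupled case}

Let $m\ge1$ and $\kappa\in\R$. Given $v=(v^0,v^1,v^2)\in H$ and $g\in L^{2,\kappa}_\F(\R^n)$, consider
\begin{align}
\dd X_s&=\big(mv^1_s-(m^2+\tfrac\kappa2)X_s\big)\dd s+v^2_s\,\dd\bW_s,\qquad X_t=v^0,\label{linF}\\
\dd Y_s&=\big((m^2-\tfrac\kappa2)Y_s-g_s\big)\dd s+\bZ_s\,\dd\bW_s+K_s\bullet\dd M_s.\label{linB}
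\end{align}
Throughout, equations are understood in integral form on every bounded interval, with $X$ continuous and $Y$ c\`adl\`ag.

\begin{lemma}\label{lem:lin}
{\rm(i)} Equation \eqref{linF} has a unique solution $X=:\cS v$, and $m\|\cS v\|\le\|v\|$.

{\rm(ii)} Equation \eqref{linB} has a unique solution $(Y,\bZ,K)\in L^{2,\kappa}_\F(\sR)\times\mathcal M^{2,\kappa}_\F(\R^n)$, and
\begin{equation}\label{estB}
\|Y_t\|^2+\|mY\|^2+\|\bZ\|^2+\|K\|^2\le m^{-2}\|g\|^2 .
\end{equation}

{\rm(iii)} The adjoint of $\cS:H\to L^{2,\kappa}_\F(\R^n)$ is given by $\cS^*g=(Y_t,mY,\bZ)$.
\end{lemma}

\begin{proof}
Multiplying all processes by $\e^{\kappa s/2}$, and $v^0$ by $\e^{\kappa t/2}$, we may assume that $\kappa=0$.

(i) Variation of constants gives the unique solution. Since $2\ip{X}{mv^1-m^2X}\le|v^1|^2-m^2|X|^2$, formula \eqref{ito} yields $m^2\E\int_t^T|X|^2\dd s\le\|v\|^2$ for every $T$.

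(ii) Put $Y_s:=\E\big[\int_s^\infty\e^{-m^2(r-s)}g_r\dd r\mid\cF_s\big]$. The Cauchy--Schwarz inequality and Fubini's theorem give $\|Y\|\le m^{-2}\|g\|$. The process $\e^{-m^2s}Y_s+\int_t^s\e^{-m^2r}g_r\dd r$ is a square integrable martingale. Its representation gives \eqref{linB}, with $\bZ$ and $K$ square integrable on bounded intervals. For any such solution with $\|Y\|<\infty$, apply \eqref{ito} with $U=V=Y$, use $2\ip{Y}{m^2Y-g}\ge m^2|Y|^2-m^{-2}|g|^2$, and let $T=T_k\to\infty$. This proves \eqref{estB}, and uniqueness follows by linearity.

(iii) Formula \eqref{ito} for $X$ and $Y$, with $T=T_k\to\infty$, reads
\[
\ip{X}{g}=\ip{v^0}{Y_t}+\ip{v^1}{mY}+\ip{v^2}{\bZ}.\qedhere
\]
\end{proof}

\section{Infinite horizon conditional McKean--Vlasov FBSDEs with Markovian switching---fully coupled case}

Write $\bZ=(Z,Z^0)$, $\Theta=(Y,\bZ)$, $\Sigma=(\sigma,\widetilde\sigma)$ and $\Gamma=(b,\Sigma)$. The coefficients are maps
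\begin{gather*}
(f,\Gamma):\Omega\times[t,\infty)\times(\R^n\times\sR)\times\mathscr P_2(\R^n\times\sR)\times\mathbf M\to\R^n\times\sR,\\
\Phi:\Omega\times\R^n\times\mathscr P_2(\R^n)\times\mathbf M\to\R^n .
\end{gather*}
For random variables $X,\Theta,\eta$ and $\mathbf h=b,\Sigma,\Gamma,f$, we abbreviate
\[
\mathbf h_s[X,\Theta]:=\mathbf h\big(s,X,\Theta,\cL^1_{(X,\Theta)},\alpha_s\big),\qquad
\Phi[\eta]:=\Phi(\eta,\cL^1_\eta,\iota).
\]
For processes, $\mathbf h[X,\Theta]$ is the process $s\mapsto\mathbf h_s[X_s,\Theta_s]$. The system under study is
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
&\dd X_s=b_s[X_s,\Theta_s]\,\dd s+\Sigma_s[X_s,\Theta_s]\,\dd\bW_s,\quad s\ge t,\\
&\dd Y_s=-f_s[X_s,\Theta_s]\,\dd s+\bZ_s\,\dd\bW_s+K_s\bullet\dd M_s,\quad s\ge t,\\
&X_t=\Phi[Y_t].
\end{aligned}\right.
\end{equation}

We make three assumptions. In (D2) and (D3) the inequalities are required for all $s\ge t$, all square integrable $\cF_s$-measurable $(X,\Theta)$ and $(\bar X,\bar\Theta)$, and all $\eta,\bar\eta\in L^2_{\cF_t}$. We put $\h{\mathbf h}_s:=\mathbf h_s[X,\Theta]-\mathbf h_s[\bar X,\bar\Theta]$ and $\h\Phi:=\Phi[\eta]-\Phi[\bar\eta]$.

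\begin{description}
\item[(D1)] When the other arguments are fixed, $f$ and $\Gamma$ are progressive and $\Phi$ is $\cF_t$-measurable. We have $\Phi[0]\in L^2_{\cF_t}$ and $f[0,0],\Gamma[0,0]\in L^{2,\kappa^*}_\F$ for some $\kappa^*\in\R$. There is $\ell\ge0$ such that, for $\mathbf h=f,\Gamma$,
\[
|\mathbf h(s,u,\nu,i)-\mathbf h(s,\bar u,\bar\nu,i)|\le\tfrac\ell2\big(|u-\bar u|+\mathbf w_2(\nu,\bar\nu)\big),
\]
and $\Phi$ satisfies the same Lipschitz bound.

\item[(D2)] (Forward dissipativity) There is $\overline\kappa\in\R$ such that
\[
\E\Big[2\ip{b_s[X,\Theta]-b_s[\bar X,\Theta]}{\h X}+\big|\Sigma_s[X,\Theta]-\Sigma_s[\bar X,\Theta]\big|^2\Big]\le-\overline\kappa\,\E|\h X|^2 .
\]

\item[(D3)] (Domination-monotonicity) There are $\beta>0$ and $\kappa_0\in\R$ such that
\begin{gather*}
-\E\ip{\h\Phi}{\h\eta}\ge\beta\,\E|\h\Phi|^2,\\
\E\Big[\ip{\h f_s}{\h X}-\ip{\h\Gamma_s}{\h\Theta}-\kappa_0\ip{\h X}{\h Y}\Big]\ge\beta\,\E\big|\Gamma_s[\bar X,\Theta]-\Gamma_s[\bar X,\bar\Theta]\big|^2 .
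\end{gather*}
\end{description}
By (D1) and \eqref{w2}, the maps $f_s[\cdot,\cdot]$, $\Gamma_s[\cdot,\cdot]$ and $\Phi[\cdot]$ are $\ell$-Lipschitz in $L^2(\Omega)$.

\begin{remark}\label{rem:WX}
The theorem of \cite{WX} assumes conditions called (C1), (C2) and (C3.1) there. They imply (D1)--(D3), as follows.

Condition (C1) is (D1), with the integrability stated regime by regime and with a separate Lipschitz constant for each variable. Condition (C2)-(i) is (D2) with $\overline\kappa=-\kappa_x-\kappa_{x\mu}^+$, for given constants $\kappa_x,\kappa_{x\mu}$. Condition (C2)-(ii), which we do not use, is the backward dissipativity
\[
\E\ip{f_s[X,(Y,\bZ)]-f_s[X,(\bar Y,\bZ)]}{\h Y}\le(\kappa_y+\kappa_{y\nu}^+)\,\E|\h Y|^2 .
\]

Condition (C3.1) provides $\beta_1>0$ and two nonnegative random variables $\phi$ and $\varphi$. The first is a function of $(\eta,\bar\eta)$ and their conditional laws. The second is a function of $(s,\Theta,\bar\Theta)$ and the conditional laws of $\Theta,\bar\Theta$. Both may depend on $\omega$ and on the regime, but not on $X$ or $\bar X$. With $\kappa_0=\kappa_y-\kappa_x/2$, they satisfy
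\begin{gather*}
\E|\h\Phi|^2\le\beta_1^{-1}\E\phi,\qquad
\E\big|\mathbf h_s[\bar X,\Theta]-\mathbf h_s[\bar X,\bar\Theta]\big|^2\le\beta_1^{-1}\E\varphi\quad(\mathbf h=b,\sigma,\widetilde\sigma),\\
\E\ip{\h\Phi}{\h\eta}\le-\beta_1\E\phi,\qquad
\E\big[\ip{\h\Gamma_s}{\h\Theta}-\ip{\h f_s}{\h X}+\kappa_0\ip{\h X}{\h Y}\big]\le-\beta_1\E\varphi .
\end{gather*}
Eliminating $\E\phi$ and $\E\varphi$ gives (D3) with $\beta=\beta_1^2/3$.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume {\rm(D1)--(D3)} and $\kappa_0<\overline\kappa$. There are constants $\varrho,C>0$, depending only on $\ell,\beta,\kappa_0$ and $\overline\kappa$, with the following properties. If $|\kappa-\kappa_0|\le\varrho$ and $\kappa\le\kappa^*$, then \eqref{FBSDE} has a unique solution $(X,\Theta,K)\in\cL^{2,\kappa}_\F$, and
\begin{equation}\label{est1}
\|Y_t\|^2+\|X\|^2+\|\Theta\|^2+\|K\|^2\le C\big(\|\Phi[0]\|^2+\|f[0,0]\|^2+\|\Gamma[0,0]\|^2\big).
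\end{equation}
If $(\bar X,\bar\Theta,\bar K)\in\cL^{2,\kappa}_\F$ solves \eqref{FBSDE} with other coefficients $(\bar\Phi,\bar f,\bar\Gamma)$ satisfying {\rm(D1)}, then
\begin{equation}\label{est2}
\|\h Y_t\|^2+\|\h X\|^2+\|\h\Theta\|^2+\|\h K\|^2\le C\big(\|\Delta\Phi\|^2+\|\Delta f\|^2+\|\Delta\Gamma\|^2\big),
\end{equation}
where $\Delta\Phi:=\bar\Phi[\bar Y_t]-\Phi[\bar Y_t]$ and $\Delta\mathbf h:=\bar{\mathbf h}[\bar X,\bar\Theta]-\mathbf h[\bar X,\bar\Theta]$.
\end{theorem}

\begin{corollary}[{\cite[Theorem 4.4]{WX}}]\label{cor:WX}
Assume {\rm(C1)}, {\rm(C2)} and {\rm(C3.1)}. Put
\[
\underline\kappa:=2\big(\kappa_y+\kappa_{y\nu}^++l_{fx}^2+l_{fz}^2+l_{fz^0}^2+l_{f\nu}^2\big),
\]
where the $l$'s are the Lipschitz constants of $f$ in $x,z,z^0,\nu$. There is $\varrho>0$ such that \eqref{FBSDE} has a unique solution in $\cL^{2,\kappa}_\F$, which satisfies \eqref{est1} and \eqref{est2}, whenever
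\[
\underline\kappa<\kappa<\overline\kappa,\qquad\kappa\le\kappa^*,\qquad\kappa_0\le\kappa<\kappa_0+\varrho .
\]
\end{corollary}

\begin{proof}
If $\kappa_0\ge\overline\kappa$, there is no such $\kappa$. Otherwise Theorem \ref{thm:main} applies, by Remark \ref{rem:WX}.
\end{proof}

Theorem \ref{thm:main} will follow from a lemma on Hilbert spaces. In its statement, $\h F:=F(v,w)-F(\bar v,\bar w)$, and likewise for other maps.

\begin{lemma}\label{lem:H}
Given $c,\beta,L>0$, put $\varepsilon:=\beta c^3/(128L^2)$ and $\varrho_0:=\frac18\min\{c,\beta c^2,\varepsilon c\}$. Let $H$ be a real Hilbert space, and let $F,G:H\times H\to H$ be $L$-Lipschitz. Suppose that, for all $v,\bar v,w,\bar w\in H$,
\begin{align}
\ip{F(v,w)-F(\bar v,w)}{\h v}&\ge c\|\h v\|^2,\label{Ha}\\
\ip{\h G}{\h v}+\ip{\h F}{\h w}&\ge\beta\|F(\bar v,w)-F(\bar v,\bar w)\|^2-\varrho_0\|\h v\|\,\|\h w\|.\label{Hb}
\end{align}
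Then $F$ and $G$ have exactly one common zero. Moreover, with $C_0$ depending only on $c,\beta,L$,
\begin{equation}\label{Hc}
\|\h v\|^2+\|\h w\|^2\le C_0\big(\|\h F\|^2+\|\h G\|^2\big)\qquad\text{for all }v,\bar v,w,\bar w\in H .
\end{equation}
\end{lemma}

\begin{proof}
Write $D:=F(\bar v,w)-F(\bar v,\bar w)$, $p:=\|\h v\|$, $q:=\|\h w\|$ and $r:=\|D\|$.

\emph{Step 1: the variable $v$.} By \eqref{Ha}, $\ip{\h F}{\h v}\ge cp^2-pr\ge(c^2p^2-r^2)/(2c)$. Multiplying by $\beta c$ and adding \eqref{Hb}, we get
\begin{equation}\label{S1}
\ip{\h G+\beta c\h F}{\h v}+\ip{\h F}{\h w}\ge\tfrac\beta2(c^2p^2+r^2)-\varrho_0pq .
\end{equation}

\emph{Step 2: the variable $w$.} Let $\lambda:=c/(4L)$ and $v':=\bar v-\lambda\h w$. Apply \eqref{Hb} to the points $(v',w)$ and $(\bar v,\bar w)$, and drop the term with $\beta$:
\[
-\lambda\ip{G(v',w)-G(\bar v,\bar w)}{\h w}+\ip{F(v',w)-F(\bar v,w)}{\h w}+\ip{D}{\h w}\ge-\varrho_0\lambda q^2 .
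\]
By \eqref{Ha}, the middle term on the left is at most $-c\lambda q^2$. Hence
\[
-\ip{G(v',w)-G(\bar v,\bar w)}{\h w}\ge(c-\varrho_0)q^2-rq/\lambda .
\]
Since $\|G(v,w)-G(v',w)\|\le Lp+\frac c4q$ and $\varrho_0\le\frac c4$, it follows that
\begin{equation}\label{S2}
-\ip{\h G}{\h w}\ge\frac c2q^2-\frac{4L}c(cp+r)q\ge\frac c4q^2-\frac{32L^2}{c^3}(c^2p^2+r^2).
\end{equation}

\emph{Step 3: the contraction.} Define $\cT:=(G+\beta cF,\ F-\varepsilon G)$ on $H\times H$. Adding $\varepsilon$ times \eqref{S2} to \eqref{S1} gives
\[
\ip{\h\cT}{(\h v,\h w)}\ge\frac{\beta c^2}4p^2+\frac{\varepsilon c}4q^2-\varrho_0pq\ge\varrho_0(p^2+q^2).
\]
The Cauchy--Schwarz inequality now yields \eqref{Hc}. The map $\cT$ is Lipschitz with constant $\Lambda:=(2+\beta c+\varepsilon)L$. Following \cite{Zar}, take $\tau:=\varrho_0/\Lambda^2$ and expand the square:
\[
\|(\h v,\h w)-\tau\h\cT\|^2\le(1-\varrho_0^2/\Lambda^2)(p^2+q^2).
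\]
Thus $\mathrm{Id}-\tau\cT$ is a strict contraction, and $\cT$ has exactly one zero. Since $1+\varepsilon\beta c\ne0$, the equation $\cT=0$ is equivalent to $F=G=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $\delta:=(\overline\kappa-\kappa_0)/3$ and $\ell_1:=\ell+|\kappa_0|+\delta$, and define $m\ge1$ by $m^2:=\max\{1,\delta,\ell_1^2/\delta\}$. Let $\varrho_0$ be given by Lemma \ref{lem:H} for
\[
c:=\frac{\delta}{2m^2},\qquad L:=1+2\ell_1+m^2,
\]
and the constant $\beta$ of (D3). Set $\varrho:=\min\{\delta,\varrho_0\}$. Fix $\kappa\le\kappa^*$ with $|\kappa-\kappa_0|\le\varrho$, so that $\overline\kappa-\kappa\ge2\delta$ and $\ell+|\kappa|\le\ell_1$.

\emph{Step 1: the two equations.} To $v,w\in H$ we associate the processes
\[
X:=\cS v,\qquad\Theta=(Y,\bZ):=(w^1/m,\ w^2).
\]
Here $\Theta$ is only a square integrable process, and $w^0$ is a separate unknown which stands for $Y_t$. Define
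\begin{align*}
\cN(v,w)&:=\Big(\Phi[w^0],\ \tfrac1m\big(b[X,\Theta]+(m^2+\tfrac\kappa2)X\big),\ \Sigma[X,\Theta]\Big),&F(v,w)&:=v-\cN(v,w),\\
g(v,w)&:=f[X,\Theta]+(m^2-\tfrac\kappa2)Y,&G(v,w)&:=\cS^*g(v,w)-w .
\end{align*}
We have $\|\h X\|\le\|\h v\|$, $\|\h\Theta\|\le\|\h w\|$ and $\|\cS^*\|\le1$. By (D1) and $\kappa\le\kappa^*$, the maps $F$ and $G$ therefore take values in $H$ and are $L$-Lipschitz.

Suppose that $F(v,w)=G(v,w)=0$. By Lemma \ref{lem:lin}, the equation $G=0$ says that $\Theta$ has a version which, together with some $K\in\mathcal M^{2,\kappa}_\F$, solves \eqref{linB} with source $g(v,w)$, and that $Y_t=w^0$. This is the backward equation in \eqref{FBSDE}. Substituting $v=\cN(v,w)$ in \eqref{linF} gives the forward equation and $X_t=\Phi[Y_t]$. So a common zero of $F$ and $G$ provides a solution in $\cL^{2,\kappa}_\F$.

\emph{Step 2: verification of \eqref{Ha}.} Let $b':=b[X,\Theta]-b[\bar X,\Theta]$ and $\Sigma':=\Sigma[X,\Theta]-\Sigma[\bar X,\Theta]$. By (D2), the choice of $m$ and Lemma \ref{lem:lin}(i),
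\begin{align*}
\|\cN(v,w)-\cN(\bar v,w)\|^2
&=(m^2+\kappa)\|\h X\|^2+2\ip{b'}{\h X}+\|\Sigma'\|^2+m^{-2}\|b'+\tfrac\kappa2\h X\|^2\\
&\le\big(m^2+\kappa-\overline\kappa+\ell_1^2/m^2\big)\|\h X\|^2\\
&\le(m^2-\delta)\|\h X\|^2\le(1-2c)\|\h v\|^2 .
\end{align*}
Hence $\ip{\cN(v,w)-\cN(\bar v,w)}{\h v}\le(1-c)\|\h v\|^2$, which is \eqref{Ha}.

\emph{Step 3: verification of \eqref{Hb}.} The terms $\pm\ip{\h v}{\h w}$ cancel, and so do the terms with $m^2$. Thus (D3), with $\eta=w^0$ and $\bar\eta=\bar w^0$, gives
\begin{align*}
\ip{\h G}{\h v}+\ip{\h F}{\h w}
&=\ip{\h g}{\h X}-\ip{\h\cN}{\h w}\\
&=\ip{\h f}{\h X}-\ip{\h\Gamma}{\h\Theta}-\kappa\ip{\h X}{\h Y}-\ip{\h\Phi}{\h w^0}\\
&\ge\beta\big(\|\Gamma[\bar X,\Theta]-\Gamma[\bar X,\bar\Theta]\|^2+\|\h\Phi\|^2\big)-|\kappa-\kappa_0|\,\|\h X\|\,\|\h Y\|\\
&\ge\beta\|F(\bar v,w)-F(\bar v,\bar w)\|^2-\varrho_0\|\h v\|\,\|\h w\|,
\end{align*}
where the last line uses $m\ge1$. By Lemma \ref{lem:H}, $F$ and $G$ have a common zero $(v,w)$. Let $(X,\Theta,K)$ be the resulting solution of \eqref{FBSDE}.

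\emph{Step 4: estimates and uniqueness.} Let $(\bar X,\bar\Theta,\bar K)$ be as in the statement. We may assume that the right side of \eqref{est2} is finite. Define $\bar v,\bar w\in H$ by
\[
\bar v:=\Big(\bar X_t,\ \tfrac1m\big(\bar b[\bar X,\bar\Theta]+(m^2+\tfrac\kappa2)\bar X\big),\ \bar\Sigma[\bar X,\bar\Theta]\Big),\qquad
\bar w:=(\bar Y_t,\ m\bar Y,\ \bar\bZ).
\]
Then $\bar X=\cS\bar v$, and $(\bar\Theta,\bar K)$ solves \eqref{linB} with source $g(\bar v,\bar w)+\Delta f$. Therefore
\[
F(\bar v,\bar w)=(\Delta\Phi,\ \Delta b/m,\ \Delta\Sigma),\qquad G(\bar v,\bar w)=-\cS^*\Delta f .
\]
Now \eqref{Hc} bounds $\|\h v\|^2+\|\h w\|^2$, and hence the first three terms in \eqref{est2}. By \eqref{estB}, $\|\h K\|\le\|\h g\|+\|\Delta f\|$. Since $g$ is $L$-Lipschitz, \eqref{est2} follows. Taking $(\bar\Phi,\bar f,\bar\Gamma)=(\Phi,f,\Gamma)$ gives uniqueness. Taking zero coefficients and the zero solution gives \eqref{est1}.
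\end{proof}

\begin{remark}
(i) Theorem \ref{thm:main} is strictly stronger than Corollary \ref{cor:WX}. Let $n=1$, $b=-x-y$, $\Sigma=0$ and $f=\gamma x-y$ with $\gamma\ge0$, and let $\Phi$ be constant. Then (D1)--(D3) hold with $\overline\kappa=2$, $\kappa_0=0$ and $\beta=1$, so the theorem applies for every $\gamma$. In the corollary, any admissible constants satisfy $\underline\kappa\ge2(\gamma^2-1)$ and $\overline\kappa\le2$. No weight is allowed there once $\gamma^2\ge2$.

(ii) The condition $\kappa_0<\overline\kappa$ cannot be relaxed to $\kappa_0\le\overline\kappa$. If $f=\Gamma=0$ and $\Phi$ is a nonzero constant, then (D1)--(D3) hold with $\kappa_0=\overline\kappa=\kappa^*=0$, but $X\equiv\Phi$ is not in $L^{2,0}_\F$.
\end{remark}

\section{Infinite horizon linear quadratic Hamiltonian systems}

The control and game problems of \cite{WX} lead to linear systems of one common form. For a square integrable $U$, write $U^{(1)}:=U-\E^1U$ and $U^{(2)}:=\E^1U$. For $j=1,2$, let
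\[
\bA_j=(A_j,C_j):\R^n\to\sR,\qquad\bP_j:\sR\to\sR,\qquad\bQ_j:\R^n\to\R^n
\]
be bounded $\F^0$-progressive processes of linear maps. In particular, they may depend on $\alpha_s$. Given $x_t\in L^2_{\cF_t}$ and $\Gamma^0,f^0\in L^{2,\kappa}_\F$, consider \eqref{FBSDE} with $\Phi\equiv x_t$ and
\begin{equation}\label{LQ}
\begin{aligned}
\Gamma[X,\Theta]&=\Gamma^0+\sum_{j=1}^2\big(\bA_jX^{(j)}-\bP_j\Theta^{(j)}\big),\\
f[X,\Theta]&=f^0+\kappa Y+\sum_{j=1}^2\big(\bA_j^\top\Theta^{(j)}+\bQ_jX^{(j)}\big).
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:LQ}
Suppose that, for $j=1,2$, the map $\bP_j$ is symmetric and positive semidefinite, and that
\[
\ip{\bQ_jx}{x}\ge0,\qquad 2\ip{A_jx}{x}+|C_jx|^2\le-\overline\kappa|x|^2\qquad(x\in\R^n).
\]
If $\kappa<\overline\kappa$, then \eqref{FBSDE} with the coefficients \eqref{LQ} has a unique solution in $\cL^{2,\kappa}_\F$.
\end{corollary}

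\begin{proof}
Condition (D1) holds with $\kappa^*=\kappa$. For every bounded $\cF^0$-measurable matrix $\Lambda$ we have $\E\ip{\Lambda U^{(1)}}{V^{(2)}}=0$. So the left side of (D2) splits into a sum over $j$, and (D2) holds. Choose $\beta>0$ with $\beta\bP_j\le I$. Then
\begin{align*}
\E\big[\ip{\h f_s}{\h X}-\ip{\h\Gamma_s}{\h\Theta}-\kappa\ip{\h X}{\h Y}\big]
&=\sum_j\E\big[\ip{\bQ_j\h X^{(j)}}{\h X^{(j)}}+\ip{\bP_j\h\Theta^{(j)}}{\h\Theta^{(j)}}\big]\\
&\ge\beta\,\E\Big|\sum_j\bP_j\h\Theta^{(j)}\Big|^2 .
\end{align*}
Since $\h\Phi=0$, this is (D3) with $\kappa_0=\kappa$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
We identify the two Hamiltonian systems of \cite[Section 5]{WX}, keeping the notation used there for the cost weights. Stack the drift and diffusion coefficients of the state, its conditional mean, the control and its conditional mean into $\bA,\bar\bA,\bB,\bar\bB$, respectively. In both problems
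\[
\bA_1=\bA-\bB R^{-1}S,\qquad\bP_1=\bB R^{-1}\bB^\top,\qquad\bQ_1=Q-S^\top R^{-1}S .
\]
In the control problem, $\bA_2,\bP_2,\bQ_2$ are given by the same formulas with $\bA+\bar\bA$, $\bB+\bar\bB$, $Q+\bar Q$, $R+\bar R$, $S+\bar S$ in place of $\bA,\bB,Q,R,S$. In the game, it is assumed in \cite{WX} that $\bar\bA=0$, $\bar\bB=k\bB$ and $S+\bar S_2=(k+1)(S+\bar S_1)$ for some $k\ge-1$. Then
\begin{gather*}
\bA_2=\bA-\bB(R+\bar R)^{-1}(S+\bar S_2),\qquad\bP_2=(k+1)\bB(R+\bar R)^{-1}\bB^\top,\\
\bQ_2=Q+\bar Q-(S+\bar S_2)^\top(R+\bar R)^{-1}(S+\bar S_1).
\end{gather*}
The conditions (PD) and (PD)$_G$ of \cite{WX} give the required signs, by taking Schur complements. The forward parts of (H3) and (S3) there give the bound with $\overline\kappa$. Under these assumptions, with bounded coefficients and data in $L^{2,\kappa}_\F$, both Hamiltonian systems are thus uniquely solvable for every $\kappa<\overline\kappa$. No restriction on the size of the state weights is needed.
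\end{remark}

\begin{thebibliography}{99}

\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications II}, Springer, 2018.

\bibitem{CW} L. Chen and J. Wei, Transformed primal-dual methods for nonlinear saddle point systems, arXiv:2208.02444.

\bibitem{DH} C. Donnelly and A. J. Heunis, Quadratic risk minimization in a regime-switching model with portfolio constraints, \emph{SIAM J. Control Optim.} 50 (2012), 2431--2461.

\bibitem{Ell} R. J. Elliott, Double martingales, \emph{Z. Wahrsch. Verw. Gebiete} 34 (1976), 17--28.

\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.

\bibitem{HL} T. Hua and P. Luo, Infinite horizon McKean--Vlasov FBSDEs and applications to mean field control problems, arXiv:2403.14396.

\bibitem{Jam} E. Jamelot, T-coercivity for solving Stokes problem with nonconforming finite elements, arXiv:2211.00984.

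\bibitem{Key} M. Keyworth, A class of coupled forward-backward systems under general filtrations, arXiv:2611.27662.

\bibitem{Mey} C. Meynard, Extragradient methods for mean field games of controls and mean field type FBSDEs, arXiv:2602.14621.

\bibitem{PS} S. Peng and Y. Shi, Infinite horizon forward-backward stochastic differential equations, \emph{Stochastic Process. Appl.} 85 (2000), 75--92.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.

\bibitem{TY} R. Tian and Z. Yu, Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems, arXiv:2203.14654.

\bibitem{WX} Q. Wei and Y. Xu, Infinite horizon linear quadratic mean field control and game problems with common noise and regime switching via conditional McKean--Vlasov FBSDEs, arXiv:2511.17023. Numbering refers to the version with this title.

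\bibitem{WY} Q. Wei and Z. Yu, Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients, \emph{SIAM J. Control Optim.} 59 (2021), 2594--2623.

\bibitem{Yong} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, \emph{Probab. Theory Related Fields} 107 (1997), 537--572.

\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022), article 5.

\bibitem{Zar} E. H. Zarantonello, \emph{Solving Functional Equations by Contractive Averaging}, Technical Summary Report 160, Mathematics Research Center, University of Wisconsin, 1960.

\end{thebibliography}

\end{document}
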